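# Block Elimination with Additive Modifications Has Polynomial Smoothed Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block elimination with additive modifications (BEAM) avoids pivoting by raising the small singular values of each diagonal block to a tolerance $\tau$. Its worst-case growth is exponential. We give a smoothed analysis, in exact arithmetic, for $A=\bar A+\varepsilon G$. Here $\|\bar A\|_2\le1$, $G$ is a dense $n\times n$ standard Gaussian matrix, and $\varepsilon,\tau\in(0,1]$ are fixed independently of $G$.

For every blocking and every such tolerance, the growth factor and the condition number of the modified matrix are polynomial in $n/\varepsilon$ with high probability. For a uniform block size $n_b$, every moment of these quantities is bounded by a polynomial in $\Lambda=4n/(\varepsilon\tau)$ whose degree does not depend on $n_b$. Without modifications, even the mean growth is infinite. For large $x$, growth above $x$ has probability at most $\exp(-c\log^2x/(n_b^2\log\Lambda))$, and the squared logarithm is optimal for $n_b=1$. The modifications also have a cost: they raise the exponent of $1/\varepsilon$ in the smoothed condition number from 1 to between 2 and 3.

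**Key words.** Block LU, growth factor, smoothed analysis, static pivoting, Gaussian elimination

**MSC codes.** 15A23, 60B20, 65F05

## 1. Introduction

Pivoting is expensive on parallel computers, so some solvers change small pivots instead of exchanging rows. Li and Demmel's static pivoting [3] does this for scalar pivots. The BEAM method of Lindquist, Luszczek, and Dongarra [4] does it for diagonal blocks.

In their later analysis [5], those authors ask whether the modifications can destroy the conditioning of the matrix, and what they do to element growth. Their bounds for general matrices and tolerances are exponential in $n$, and they exhibit exponential growth on a matrix of Zielke. Yet in their experiments with random matrices, the modifications are harmless or helpful.

We answer both questions in the smoothed model. The difficulty is that a modification depends on the noise. Resetting a pivot to $\tau$ removes the randomness from that pivot, and this can happen at every step. Thus, estimates for matrices with independent entries do not apply to the modified matrix. Our key observation is that *the occurrence of a modification certifies that the leading submatrix is well conditioned*. The history before the last modification can then be discarded, so losses do not accumulate.

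Section 2 uses this observation to prove polynomial bounds with high probability for every blocking (Theorem 2.4). Section 3 contains the main result (Theorem 3.1). For a uniform block size, the modifications replace the $1/x$ tail of non-pivoted elimination by a log-normal one and make the expected growth polynomial in $n/(\varepsilon\tau)$. Section 4 gives lower bounds for the tail and for the dependence on the noise.

### 1.1. BEAM algorithm

Partition $A\in\mathbb R^{n\times n}$, $n\ge2$, into $n_t$ block rows and columns with square diagonal blocks, and set $A^{(1)}=A$. Step $k$ computes the SVD of the pivot block, $P_k=A^{(k)}_{k,k}=U\Sigma V^T$, and replaces that block by
$$\widetilde P_k=U\max(\Sigma,\tau I)V^T=P_k+\Delta_k .$$
It then eliminates the block to obtain the Schur complement $A^{(k+1)}$. We say that step $k$ *modifies* if $\sigma_{\min}(P_k)\le\tau$. For blocks of size one, this is static pivoting with the sign of the pivot preserved.

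The result is a block LU factorization of $\widetilde A=A+\operatorname{diag}(\Delta_1,\dots,\Delta_{n_t})$, where $\|\Delta_k\|\le\tau$. The modifications are corrected during the solve, either by the Woodbury formula or by iterative refinement.

### 1.2. The smoothed model and notation

Norms are spectral unless marked otherwise. We write $\sigma_j$ for the $j$th largest singular value, taken to be zero when $j$ is too large. We use Weyl's inequalities without comment:
$$\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y),\qquad \sigma_{i+j-1}(XY)\le\sigma_i(X)\sigma_j(Y).$$

Throughout, $A=\bar A+\varepsilon G$, where $G$ has independent standard normal entries. The matrix $\bar A$ and the numbers $\varepsilon,\tau\in(0,1]$ are deterministic, and $\|\bar A\|\le1$. In particular, a relative tolerance must be scaled by $\|\bar A\|$ rather than by the random number $\|A\|$. All arithmetic is exact.

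Let $M_k=\widetilde A_{1:k,1:k}$ consist of the first $k$ block rows and columns, and let $d_k$ be its order. Set
$$\nu_k=\|M_k^{-1}\|,\qquad \nu_0=0,\qquad \nu=\max_k\nu_k,\qquad Z=(1+\|A\|)\max(1,\nu).$$
The growth factor is $\rho=\max_k\|A^{(k)}\|/\|A\|$, as in [5]. The Schur complement formula gives $\rho\le1+\|A\|\nu$. Hence $Z$ controls the main quantities studied in [5]:
$$\rho\le Z,\qquad \kappa_2(\widetilde A)\le Z,\qquad \|\widetilde A^{-1}\|/\|A^{-1}\|\le Z .$$

Since $|\det M_k|=|\det M_{k-1}|\,|\det\widetilde P_k|$ and $\sigma_{\min}(\widetilde P_k)\ge\tau$, we also have the worst-case bound of [5],
$$\nu_k\le(\|A\|+\tau)^{d_k-1}\tau^{-d_k}.\tag{1.1}$$

## 2. Conditioning of the modified matrix

Yeung and Chan [12] analyzed non-pivoted elimination on Gaussian matrices. Sankar, Spielman, and Teng [8] extended the analysis to the smoothed model. These results rely on the rows of each leading submatrix being independent, which fails for $M_k$.

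What remains true is that $M_k$ is determined by $A_{1:k,1:k}$. Let $\mathcal F_k$ be the $\sigma$-field generated by that submatrix. For $0\le s<k$, define
$$K_{s,k}=A_{1:k,1:k}+\operatorname{diag}(\Delta_1,\dots,\Delta_s,0,\dots,0).$$
If none of the steps $s+1,\dots,k$ modifies, then $M_k=K_{s,k}$.

### 2.1. Gaussian borders

Conditionally on $\mathcal F_s$, the matrix $K_{s,k}$ has the form
$$K=\begin{bmatrix}M&C\\R&D\end{bmatrix},\qquad K^{-1}=B=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix}.$$
Here $M$ is fixed and nonsingular, or empty. The entries of $C,R,D$ are independent Gaussians with variance $\varepsilon^2$ and arbitrary means. We call such a matrix, of order at most $n$, a *Gaussian bordering* of $M$. It is almost surely nonsingular. Define
$$\beta_j(K)=\max\left\{\sigma_j\left(\begin{bmatrix}B_{12}\\B_{22}\end{bmatrix}\right),\ \sigma_j\big([B_{21}\ \ B_{22}]\big)\right\}.$$

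The first block row of $KB=I$ gives
$$K^{-1}=\begin{bmatrix}M^{-1}&0\\0&I\end{bmatrix}\left(\begin{bmatrix}I&0\\0&0\end{bmatrix}+\begin{bmatrix}-C\\I\end{bmatrix}[B_{21}\ \ B_{22}]\right).$$
Thus, for $a\ge0$ and $j\ge1$,
$$\|K^{-1}\|\le\|M^{-1}\|+(1+\|M^{-1}\|\|C\|)\,\beta_1(K),\tag{2.1}$$
$$\sigma_{a+j}(K^{-1})\le\max\{1,\sigma_{a+1}(M^{-1})\}\,\big(1+(1+\|C\|)\beta_j(K)\big).\tag{2.2}$$

We need two probability estimates. Both use the fact that a Gaussian $g$ with variance $\varepsilon^2$ satisfies $\mathbb P(|g-c|\le u)\le u/\varepsilon$ for every $c$.

**Lemma 2.1.** *Let $g_1,\dots,g_r$ be independent Gaussians with variance $\varepsilon^2$. Let $f$ be a polynomial that is affine in each $g_i$, and suppose the coefficient $a$ of $g_1\cdots g_r$ is nonzero. Then*
$$\mathbb E\,|a/f|^{1/2}\le(4/\varepsilon)^{r/2}.$$

*Proof.* Integrating the preceding bound gives $\mathbb E|g_r-c|^{-1/2}\le2\varepsilon^{-1/2}$. Write $f=g_rf_1+f_0$. The expectation of $|f|^{-1/2}$ over $g_r$ is then at most $(4/\varepsilon)^{1/2}|f_1|^{-1/2}$. Induction on $r$ completes the proof. ∎

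The next lemma shows that the border of the inverse is controlled however badly $M$ is conditioned. The case $j=1$ follows the argument of [8]. For Gaussian matrices, the exponent $j^2$ goes back to Szarek [10], and the reduction to a subset of columns appears in Nguyen [6].

**Lemma 2.2.** *For a Gaussian bordering $K$ and any $x>0$,*
$$\mathbb P(\beta_j(K)>x)\le2\left(\frac{n^2}{\varepsilon x}\right)^{j^2}.$$

*Proof.* Let $H$ be the second block column of $B$, and suppose $\sigma_j(H)>x$. Let $V$ contain its first $j$ right singular vectors. Choose a $j\times j$ submatrix $V_J$ of largest absolute determinant. By Cramer's rule, the entries of $VV_J^{-1}$ have modulus at most 1, so $\|V_J^{-1}\|\le n$. Hence the columns of $H$ indexed by $J$ satisfy $\sigma_{\min}(H_J)>x/n$.

Now fix $J$ and condition on all rows of $K$ except the corresponding $j$ border rows, $K_J$. Let $Q$ be an orthonormal basis of the null space of the other rows. Then $H_J=Q(K_JQ)^{-1}$, so $\sigma_{\min}(H_J)=1/\|K_JQ\|$.

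The $j^2$ entries of $K_JQ$ are independent Gaussians with variance $\varepsilon^2$. They all have modulus below $n/x$ with probability at most $(n/(\varepsilon x))^{j^2}$. Sum over the at most $n^j$ sets $J$, and repeat the argument for $K^T$. ∎

### 2.2. The last modification

Applying (2.1) between consecutive modifications would lose a polynomial factor each time. The following lemma avoids this, because its bound does not involve $M_{k-1}$.

**Lemma 2.3.** *For every $k$ and every $x>0$,*
$$\mathbb P\big(\text{step }k\text{ modifies and }\nu_k>2n^2\tau x^2\ \big|\ \mathcal F_{k-1}\big)\le\frac{n^4}{\varepsilon x}.$$

*Proof.* Let $K=K_{k-1,k}$, so that $B_{22}=P_k^{-1}$. Let $m=d_{k-1}$, and let $b$ be the size of block $k$. Note that $mb\le n^2/4$.

Take indices $i,l\le m<j,h$. Jacobi's identity for the minors of an inverse gives
$$B[i,l]\,B[j,h]-B[i,h]\,B[j,l]=\pm\,a/\det K,\tag{2.3}$$
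where $a$ is the minor of $K$ with rows $l,h$ and columns $i,j$ deleted. Up to sign, $a$ is the coefficient of $K[l,j]\,K[h,i]$ in $\det K$. Both of these entries lie in the border. Conditioning on the other entries, Lemma 2.1 and Markov's inequality show that (2.3) exceeds $x^2$ in modulus with probability at most $4/(\varepsilon x)$.

There are at most $n^4/16$ choices of indices. Together with Lemma 2.2, this allows us to assume that $\beta_1(K)\le x$ and that all the minors (2.3) have modulus at most $x^2$. The excluded event has probability at most
$$\frac{2n^2+n^4/4}{\varepsilon x}\le\frac{n^4}{\varepsilon x}.$$

Suppose that step $k$ modifies. Then $\|B_{22}\|\ge1/\tau$, so some entry of $B_{22}$ satisfies $|B[j,h]|\ge1/(b\tau)$. Using this entry in (2.3) gives $|B[i,l]|\le2b\tau x^2$ for all $i,l\le m$. Also, $x\ge1/\tau$. Therefore,
$$\|K^{-1}\|\le2mb\tau x^2+2x\le(n^2/2+2)\tau x^2 .$$

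It remains to apply the modification. Put
$$X=\begin{bmatrix}-M^{-1}C\\I\end{bmatrix},\qquad Y=[-RM^{-1}\ \ I].$$
Block inversion gives $M_k^{-1}-K^{-1}=X(\widetilde P_k^{-1}-P_k^{-1})Y$. The second block column of $B$ is $XP_k^{-1}$, and its second block row is $P_k^{-1}Y$. Hence
$$M_k^{-1}=K^{-1}+\begin{bmatrix}B_{12}\\B_{22}\end{bmatrix}W\,[B_{21}\ \ B_{22}],\qquad W=P_k\widetilde P_k^{-1}P_k-P_k.\tag{2.4}$$
The nonzero singular values of $W$ have the form $s-s^2/\tau$ with $0<s<\tau$, so $\|W\|\le\tau/4$. Thus $\nu_k\le(n^2/2+9/4)\tau x^2\le2n^2\tau x^2$. ∎

**Theorem 2.4.** *Let the blocking be arbitrary, let $0<\delta<1$, and put $x=2n^5/(\varepsilon\delta)$. In the model of Section 1.2, with probability at least $1-\delta$,*
$$\nu\le x+2n^2\tau x^2(1+x\|A\|).$$

*Proof.* Exclude the event of Lemma 2.3 for every $k$, and the event $\beta_1(K_{s,k})>x$ for every pair $s<k$. Their total probability is at most
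$$\frac{n^5+(n+1)n^3}{\varepsilon x}\le\delta .$$
Given $k$, let $s\le k$ be the last step that modifies, or $s=0$ if there is none. Then $\nu_s\le2n^2\tau x^2$. If $s<k$, then $M_k=K_{s,k}$, and (2.1) gives the result. ∎

We have not tried to optimize the power of $n$. Unlike the perturbation bounds in [4, 5], the theorem does not require $\tau\|A^{-1}\|<1$ or any definiteness.

The same event gives $\|A^{-1}\|=\beta_1(K_{0,n_t})\le x$. So the capacitance matrix of the Woodbury formula is also polynomially conditioned, since its condition number is at most $(1+\tau\|\widetilde A^{-1}\|)(1+\tau\|A^{-1}\|)$ [4, Thm. 4.3].

## 3. Tails of the growth factor

Theorem 2.4 limits the harm that the modifications can do. We next show what they gain.

Without modifications, $\mathbb E\rho=\infty$ whenever there are at least two blocks. Indeed, fix all entries except $A[1,1]$. Then $A^{(2)}$ almost surely has a simple pole in that entry, and the entry has a positive density at the pole.

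For partial pivoting, Huang and Tikhomirov [2] proved polynomial growth on Gaussian matrices with high probability, and Urschel [11] obtained $n^{1/2+o(1)}$. Spielman and Yu [9] study the occurrence of large growth on random matrices. In the smoothed model, Sankar [7] proved the bound $(n/\varepsilon)^{O(\log n)}$. Urschel [11] improved it to $n^{O(1)}\varepsilon^{-O(\log\log n)}$, which is still not polynomial. From [2, 7, 11] we borrow the strategy of controlling all but a few singular values and then repairing the rest with fresh Gaussian entries.

In this section all blocks have size $b=n_b\le n$, except that the last may be smaller. We call a block *full* if it has size $b$. Put $\Lambda=4n/(\varepsilon\tau)$, so that $\Lambda\ge8$.

**Theorem 3.1.** *In the model of Section 1.2 with uniform block size $n_b$, for every integer $q\ge2$ and every $y\ge\Lambda$,*
$$\mathbb P\big(Z>y^{140\,q\,n_b}\big)\le y^{-q^2/2}.\tag{3.1}$$
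*If $n_b\ge4q^2$, then the factor $n_b$ can be omitted from (3.1). Furthermore, there is an absolute constant $C$ such that, for every integer $p\ge1$,*
$$(\mathbb E Z^p)^{1/p}\le\Lambda^{Cp\,\min(n_b,\,p^2)^2}.\tag{3.2}$$
*In particular, $\mathbb E\rho\le\Lambda^C$ and $\mathbb E\,\kappa_2(\widetilde A)\le\Lambda^C$ for every $n_b$.*

Taking $y=\Lambda$ in (3.1) gives, for an absolute constant $c>0$,
$$\mathbb P(Z>x)\le\exp\left(-\frac{c\log^2x}{n_b^2\log\Lambda}\right)\qquad\text{for }x\ge\Lambda^{280n_b}.$$

In the proof, $y\ge\Lambda$ is a real number and $q\ge2$ is an integer. Let $\mathcal E$ be the event $1+\|A\|\le y^2$. On this event, $\|M_k\|\le y^2$ for every $k$.

### 3.1. Modifications at ill-conditioned steps

Lemma 2.3 is a conditional bound, so it can be applied to several steps in turn.

**Lemma 3.2.** *Let $h\ge1$ be an integer. With probability at least $1-y^{-h}$, for every $t$ there is an $s$ with $0\le s\le t$ such that $\nu_s\le y^{14}$ and fewer than $h$ of the steps $s+1,\dots,t$ modify.*

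*Proof.* Consider the event that step $t$ modifies and $\nu_t>y^{14}$. It belongs to $\mathcal F_t$. By Lemma 2.3 with $x=y^6$, its probability given $\mathcal F_{t-1}$ is at most $y^{-2}$. So the probability that it occurs for $h$ different steps is at most $n^hy^{-2h}\le y^{-h}$. Otherwise, take the largest $s\le t$ with $\nu_s\le y^{14}$. ∎

### 3.2. Small blocks

The results of this subsection hold for every $b$, but they are strongest when $b$ is small. A few small blocks of modifications have few degrees of freedom, so they cannot produce many small singular values.

**Lemma 3.3.** *Outside an event of probability $2y^{-q^2}$, if $\mathcal E$ holds then every $M_t$ has fewer than $6qb$ singular values below $y^{-21}$.*

*Proof.* Put $j=6qb$. For each $s<t$, consider all block diagonal matrices $\Delta'$ with the following two properties:

- $\Delta'$ is supported on fewer than $q^2$ of the blocks $s+1,\dots,t$.
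- Its entries are multiples of $y^{-22}$ in $[-1,1]$.

There are at most $n^{2+q^2}y^{23q^2b^2}\le\frac12y^{26q^2b^2}$ triples $(s,t,\Delta')$.

Given $\mathcal F_s$, each $K_{s,t}+\Delta'$ is a Gaussian bordering of $M_s$. By Lemma 2.2, all these matrices satisfy $\beta_j\le y^3$, except with probability $y^{26q^2b^2-j^2}\le y^{-q^2}$. Assume that they do, and assume the conclusion of Lemma 3.2 with $h=q^2$.

Given $t$, take $s$ from that lemma. If $s=t$, there is nothing to prove. Otherwise, round the entries of $\Delta_{s+1},\dots,\Delta_t$ to obtain one of the matrices $\Delta'$ with
$$\|M_t-(K_{s,t}+\Delta')\|\le by^{-22}\le y^{-21}.$$
By (2.2),
$$\sigma_j\big((K_{s,t}+\Delta')^{-1}\big)\le y^{14}(1+y^5)\le y^{20}.$$
Thus all but $j-1$ singular values of $M_t$ are at least $y^{-20}-y^{-21}\ge y^{-21}$. ∎

To treat the remaining singular values, let $V_l(M)$ be the product of all but the $l$ smallest singular values of $M$. In particular, $V_0(M)=|\det M|$. Any minor obtained by deleting $l$ rows and $l$ columns has modulus at most $V_l(M)$.

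**Lemma 3.4.** *Let block $t$ be full. There are $\mathcal F_t$-measurable variables $\xi_{t,i}$, $0\le i\le t-2$, such that*
$$V_{ib}(M_t)\ge\xi_{t,i}\,V_{(i+1)b}(M_{t-1}).$$
*For every set $S$ of these indices,*
$$\mathbb E\Big[\prod_{i\in S}\xi_{t,i}^{-1/4}\ \Big|\ \mathcal F_{t-1}\Big]\le y^{b|S|/2}.$$

*Proof.* Condition on $\mathcal F_{t-1}$. Orthogonal transformations of the first $d_{t-1}$ rows and columns make $M_{t-1}$ diagonal, with its singular values in increasing order. The border remains Gaussian with independent entries.

Split these rows and columns into consecutive groups $0,1,\dots,t-2$ of size $b$. Let $C_i$ and $R_i$ be the corresponding $b\times b$ parts of the border.

For $i\ge1$, delete row groups $0,\dots,i-1$ from $M_t$, along with column groups $0,\dots,i-2$ and $i$. In what remains, row group $i$ is nonzero only in $C_i$, and column group $i-1$ is nonzero only in $R_{i-1}$. So the minor has modulus
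$$|\det C_i\,\det R_{i-1}|\;V_{(i+1)b}(M_{t-1}),$$
whatever the last diagonal block may be. Set $\xi_{t,i}=|\det C_i\det R_{i-1}|$.

For $i=0$, the modification can only increase the absolute determinant. So we may set
$$\xi_{t,0}=|\det K_{t-1,t}|/V_b(M_{t-1}).$$
In $\det K_{t-1,t}$, the product of the $2b$ diagonal entries of $C_0$ and $R_0$ has coefficient $\pm V_b(M_{t-1})$.

Lemma 2.1 now bounds the conditional expectation of each $\xi_{t,i}^{-1/2}$ by $(4/\varepsilon)^b\le y^b$. The variables with $i\ge1$ are conditionally independent. The Cauchy–Schwarz inequality separates $\xi_{t,0}$ from their product and gives the result. ∎

Chaining these inequalities bounds a determinant from below. A single chain fails too often for our purpose. However, chains ending at different steps use different variables. Moreover, one successful chain is enough, because later determinants can shrink by at most a factor $\tau^b$ per step. This is where BEAM differs from non-pivoted elimination.

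**Proposition 3.5.** *If block $k$ is full, then*
$$\mathbb P\big(\mathcal E\text{ and }\nu_k>y^{68qb}\big)\le3y^{-q^2}.$$

*Proof.* If $k<14q$, then (1.1) gives $\nu_k\le y^{42qb}$ on $\mathcal E$. So assume $k\ge14q$, and put $r=6q$. For each of the $q$ indices $\ell$ with $k-q<\ell\le k$, Lemma 3.4 gives
$$|\det M_\ell|\ge\Xi_\ell\,V_{rb}(M_{\ell-r}),\qquad \Xi_\ell=\prod_{i=0}^{r-1}\xi_{\ell-i,\,i}.$$

The $qr$ pairs $(\ell-i,i)$ are distinct. Conditioning one step at a time therefore gives $\mathbb E\prod_\ell\Xi_\ell^{-1/4}\le y^{bqr/2}$. By Markov's inequality,
$$\mathbb P\big(\Xi_\ell<y^{-3br}\text{ for all }\ell\big)\le y^{-bqr/4}\le y^{-q^2}.$$
Hence we may assume $\mathcal E$, the conclusion of Lemma 3.3, and $\Xi_\ell\ge y^{-18qb}$ for some $\ell$. With $s=\ell-r$,
$$|\det M_k|\ge\tau^{(k-\ell)b}|\det M_\ell|\ge y^{-19qb}\,V_{rb}(M_s).\tag{3.3}$$

Let $w=(k-s)b$. Then $w\le7qb$ and $d_s\ge w+1$. The matrix $M_k-\operatorname{diag}(M_s,0)$ has rank at most $2w$, so $\sigma_{i+2w}(M_k)\le\sigma_i(M_s)$. It follows that
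$$V_1(M_k)\le\|M_k\|^{2w}V_{w+1}(M_s)\le y^{28qb}\,V_{w+1}(M_s).$$

The quotient $V_{rb}(M_s)/V_{w+1}(M_s)$ is a product of $w+1-rb\le qb$ singular values. By Lemma 3.3, each is at least $y^{-21}$. Thus $V_1(M_k)\le y^{49qb}V_{rb}(M_s)$. Dividing by (3.3) gives
$$\nu_k=V_1(M_k)/|\det M_k|\le y^{68qb}.\qquad∎$$

### 3.3. Large blocks

For large $b$, there are too many possible modifications to enumerate. On the other hand, a single block now contains enough fresh columns to repair all the small singular values.

**Proposition 3.6.** *If $b\ge4q^2$ and block $k$ is full, then*
$$\mathbb P\big(\mathcal E\text{ and }\nu_k>y^{68q}\big)\le4y^{-q^2}.$$

*Proof.* Since $\nu_1\le1/\tau$, assume $k\ge2$. We work on $\mathcal E$.

First, we bound the number of small singular values of $M_{k-1}$. Apply Lemma 3.2 with $y^q$ in place of $y$ and with $h=q$. Except with probability $y^{-q^2}$, there is an $s_0\le k-1$ such that $\nu_{s_0}\le y^{14q}$ and fewer than $q$ of the steps $s_0+1,\dots,k-1$ modify.

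By Lemma 2.2, we may also assume that $\beta_q(K_{s,t})\le y^5$ for all $s<t$. This excludes probability at most $2n^2y^{-3q^2}\le y^{-q^2}$.

Cut the steps $s_0+1,\dots,k-1$ after each one that modifies. This gives at most $q$ segments. On a segment $s+1,\dots,t$ we have $K_{s,t}=K_{t-1,t}$ as matrices. Apply (2.2) with the first partition and (2.4) with the second. The correction term in (2.4) has $\sigma_{2q-1}\le y^{10}$, so for every $a\ge0$,
$$\begin{aligned}\sigma_{a+3q+1}(M_t^{-1})&\le y^8\max\{1,\sigma_{a+1}(M_s^{-1})\}+y^{10}\\&\le y^{11}\max\{1,\sigma_{a+1}(M_s^{-1})\}.\end{aligned}$$
Iterating over the segments shows that $M=M_{k-1}$ has at most $3q^2$ singular values below $y^{-25q}$.

Next, condition on $\mathcal F_{k-1}$, suppose that $M$ has this property, and make $M$ diagonal as before. Let $C$ and $R$ be the off-diagonal blocks added at step $k$. Let $C_0$ contain the rows of $C$ belonging to the small singular values.

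If $\|u_0^TC_0\|<y^{-2}\|u_0\|$ for some $u_0$, then a row of $C_0$ lies within $\sqrt n\,y^{-2}$ of the span of the other rows. That span has codimension at least $b-3q^2+1\ge q^2+1$. So this event has probability at most
$$n\left(\frac{\sqrt n}{\varepsilon y^2}\right)^{q^2+1}\le y^{-q^2}.$$

Exclude this event. Split a unit vector as $u=(u_0,u_1)$ in the same way, and let $\eta=\|u^T[M\ \ C]\|$. Then
$$\|u_1\|\le y^{25q}\eta,\qquad \|u_0\|\le y^2(\eta+y^2\|u_1\|).$$
Hence $\sigma_{\min}([M\ \ C])\ge1/\omega$, where $\omega=y^{25q+5}$. After excluding another event of probability $y^{-q^2}$, the same bound holds for $\begin{bmatrix}M\\R\end{bmatrix}$.

Finally, let $B$ now denote $M_k^{-1}$, and let $\widetilde D$ be the last diagonal block of $M_k$. Then $\|B_{22}\|\le1/\tau\le y$, and
$$B_{21}[M\ \ C]=[0\ \ I]-B_{22}[R\ \ \widetilde D],$$
$$\begin{bmatrix}M\\R\end{bmatrix}[B_{11}\ \ B_{12}]=I-\begin{bmatrix}C\\\widetilde D\end{bmatrix}[B_{21}\ \ B_{22}].$$
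The first identity gives $\|[B_{21}\ \ B_{22}]\|\le\omega y^4$. The second then gives $\nu_k\le\omega^2y^7\le y^{68q}$. ∎

### 3.4. Proof of Theorem 3.1

We use the standard estimate $\mathbb P(\|G\|>2\sqrt n+u)\le e^{-u^2/2}$ for $u>0$ [1]. For $w\ge\Lambda$, it gives
$$\mathbb P(1+\|A\|>w^2)\le e^{-(w^2-2-\sqrt w)^2/2}\le e^{-w^3}\le w^{-w^2}.\tag{3.4}$$

Suppose first that $q>n$, and take $w=y^{q/n}\ge\max(y,q)$. By (1.1) and (3.4), except with probability $y^{-q^2}$,
$$Z\le\big((1+\|A\|)/\tau\big)^n\le y^{3q}.$$

Now let $q\le n$. Then (3.4) shows that $\mathcal E$ fails with probability at most $y^{-q^2}$. Take $b'=n_b$, or $b'=1$ if $n_b\ge4q^2$. Propositions 3.5 and 3.6 bound $\nu_k$ by $y^{68qb'}$ for all full blocks.

If the last block is shorter, block inversion gives
$$\nu_k\le\nu_{k-1}+(1+\|A\|\nu_{k-1})^2/\tau\le y^{136qb'+6}.$$
Thus $Z\le y^{136qb'+8}\le y^{140qb'}$. The total failure probability is at most
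$$(4n+1)y^{-q^2}\le y^{2-q^2}\le y^{-q^2/2}.$$
This proves both tail bounds.

For the moments, take $b'=1$ if $n_b\ge4(560p)^2$, and $b'=n_b$ otherwise. Set $q=560pb'$ and $m=140qb'$, so that $q^2/2=2pm$. The tail bound says that $\mathbb P(Z^p>u)\le u^{-2}$ for all $u\ge\Lambda^{pm}$. Hence $\mathbb EZ^p\le\Lambda^{pm}+1$. Since $b'=O(\min(n_b,p^2))$ and $m=O(pb'^2)$, this proves (3.2). ∎

### 3.5. Discussion

Table 1 compares the three strategies. The sources measure growth in different norms, which changes the bounds only by fixed powers of $n$.

**Table 1.** Smoothed growth for $\varepsilon=\tau=1/n$, fixed $\alpha\ge1$, and large $n$.

| Method | Bound with probability $1-n^{-\alpha}$ | Expected growth | Source |
|---|---|---|---|
| no pivoting | $n^{O(\alpha)}$ | infinite | [8] |
| partial pivoting | $n^{O_\alpha(\log\log n)}$ | no polynomial bound known to us | [11] |
| BEAM | $n^{O(n_b\sqrt\alpha)}$ | $n^{O(1)}$ for every $n_b$ | Theorem 3.1 |

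Thus BEAM has a stronger asymptotic guarantee than is available for partial pivoting, even though it inspects only the diagonal block. The constants in our exponents are large, so the table does not compare the accuracy of the methods at practical sizes.

## 4. Lower bounds

Both examples in this section use blocks of size one. The first shows that the exponent $q^2$ in (3.1) has the correct order. It estimates the probability that a leading submatrix behaves like a shift matrix, the mechanism behind the Zielke example in [5].

**Theorem 4.1.** *Let $n_b=1$, $A=G$, $\tau\le1/8$, and $1\le d<n$. Then*
$$\mathbb P\left(\rho\ge\frac{(2\tau)^{-d}}{3n}\right)\ge\left(\frac{\tau}{240d}\right)^{(d+1)^2}.$$
*In particular, if $n\ge8$, $\tau=1/n$, and $5\le d<n$, then $\mathbb P(\rho\ge n^{d/3})\ge n^{-8d^2}$.*

*Proof.* We constrain the leading $(d+1)\times(d+1)$ submatrix. Require its superdiagonal entries and $A[d+1,1]$ to lie in $[1,2]$. Require its other entries outside the first column to have modulus at most $1/(8d)$.

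For $t\le d+1$, let $T_t=\widetilde A[1{:}t{-}1,\,2{:}t]$. Its diagonal entries lie in $[1,2]$, and its off-diagonal part has norm at most $1/8+\tau\le1/4$. So its singular values lie in $[3/4,9/4]$. Taking the Schur complement of $T_t$ gives
$$|\det K_{t-1,t}|=|\det T_t|\;|A[t,1]-a_t|,$$
where $a_1=0$ and
$$a_t=A[t,2{:}t]\;T_t^{-1}\,\widetilde A[1{:}t{-}1,1].$$

For $t=1,\dots,d$ in turn, require $|A[t,1]-a_t|\le(\tau/3)^t$. We verify by induction that the first column has norm at most 1 and that each of these steps modifies.

If $\|\widetilde A[1{:}t{-}1,1]\|\le1$, then $|a_t|\le1/(6\sqrt d)$. Consequently,
$$\|\widetilde A[1{:}t,1]\|\le\tau+\tfrac16+\sum_{i\ge2}(\tau/3)^i<1 .$$
If the first $t-1$ steps modify, then $|\det M_{t-1}|=\tau^{t-1}$. So $|P_t|\le3^{t-1}(\tau/3)^t\tau^{1-t}<\tau$, and step $t$ modifies as well.

It follows that $|a_{d+1}|\le1/6$ and
$$|P_{d+1}|\ge\tfrac56(3/4)^d\tau^{-d}\ge(2\tau)^{-d}.$$

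Reveal the entries outside the first column, and then the first column from top to bottom. Each requirement confines an entry to a known interval in $[-2,2]$, where the Gaussian density exceeds $1/20$. So all the requirements hold with probability at least
$$(80d)^{-(d+1)^2}(\tau/3)^{d(d+1)/2}.$$
Independently, the squares of the remaining entries sum to at most $2n^2$ with probability at least $1/2$. In that case $\|A\|\le3n$. Multiplying the probabilities proves the first claim, and substituting $\tau=1/n$ gives the second. ∎

The second example concerns the dependence on the noise. Without modifications, Lemma 2.2 bounds the inverses of all leading submatrices by $\operatorname{poly}(n)/\varepsilon$ with high probability. Theorem 2.4 has $\varepsilon^{-3}$ instead. Some of this loss is unavoidable, because the modifications really do cancel noise.

**Theorem 4.2.** *Let $n_b=1$, $n\ge3$, $\tau\le1/9$, and $\varepsilon=\tau/(100\,n\,2^n)$. There is a matrix $\bar A$ with $\|\bar A\|\le1$ such that, with probability at least $0.9$,*
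$$\kappa_2(A)\le20\qquad\text{and}\qquad\|\widetilde A^{-1}\|\ge\frac{4^{n-1}}{\tau}=\frac{\tau}{(200\,n\,\varepsilon)^2}.$$

*Proof.* Let $T$ be tridiagonal with diagonal $(1,5,\dots,5)$ and off-diagonal entries 2. It is positive definite with determinant 1. Deleting its first row and column gives a matrix $T'$ with eigenvalues in $[1,9]$ and determinant $(4^n-1)/3$.

Hence the smallest eigenvalue of $T$ is at most $3/(4^n-1)$. The others lie in $[1,9]$, by interlacing and Gershgorin's theorem. Set $\bar A=\tau(T-I/2)$.

Divide the matrix and the tolerance by $\tau$. With probability at least $1-n^2e^{-n^2/2}\ge0.9$, every entry of the scaled noise has modulus at most $\eta=2^{-n}/100$. The noise then has norm at most $0.01$, which gives $\kappa_2(A)\le20$.

Without noise, every pivot equals $1/2$ and is raised to 1. With noise, let $f_t$ be the deviation of pivot $t$ from $1/2$. Let $e_t$ be the largest deviation among the other entries of the pivot row and column. Then $e_1,|f_1|\le\eta$. As long as the pivots are raised to 1, elimination gives
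$$e_{t+1}\le2e_t+\eta+\sum_{i\le t}e_i^2,\qquad |f_{t+1}|\le4e_t+\eta+\sum_{i\le t}e_i^2 .$$

Suppose $e_i\le2^{i+1}\eta$ for $i\le t$, so that $\sum_{i\le t}e_i^2\le6\cdot4^t\eta^2$. Dividing the first recurrence by $2^{t+1}$ and summing over the steps gives
$$e_{t+1}/2^{t+1}\le\eta+6\cdot2^t\eta^2\le2\eta .$$
Also, $|f_{t+1}|\le10\cdot2^t\eta<1/2$. By induction, every pivot is raised to 1, and $\sum_t|f_t|\le0.1$.

Thus $\widetilde A/\tau=T+F$ has determinant 1. The nuclear norm of $F$ is at most $n^{3/2}\eta+0.1\le0.11$. Let $F'$ be the trailing submatrix of $F$ corresponding to $T'$. The moduli of the eigenvalues of $T'^{-1}F'$ sum to at most $0.11$, so
$$\big|(\widetilde A/\tau)^{-1}[1,1]\big|=|\det(T'+F')|\ge0.89\,\frac{4^n-1}{3}\ge4^{n-1}.\qquad∎$$

For fixed $\tau$, this example has $n=O(\log(1/\varepsilon))$. So no high-probability bound of the form $\operatorname{poly}(n)\,\varepsilon^{-a}$ with $a<2$ holds for $\kappa_2(\widetilde A)$. The example also shows that, in the worst case, BEAM can turn a matrix with condition number at most 20 into an exponentially ill-conditioned one.

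## 5. Conclusions

Under dense Gaussian noise and with a tolerance fixed in advance, the two questions raised in [5] have favorable answers. For every blocking, the modified matrix has polynomial condition number and growth with high probability. For a uniform block size, the modifications also remove the heavy tail of non-pivoted elimination, and every moment of the growth factor is polynomial in $n/(\varepsilon\tau)$. For scalar pivots, the resulting log-normal tail is optimal up to the constant in the exponent.

Several questions remain. The best exponent of $1/\varepsilon$ in Theorem 2.4 lies between 2 and 3, and we do not know the best dependence of the tail on $n_b$. We have also not treated rounding errors, or noise that preserves sparsity. The latter would be needed to apply these results to sparse solvers.
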